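# A short proof of the spectral guarantee for graph reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does a reduced graph inherit the small eigenvalues of the original? Loukas (2019) proved that it does whenever reducing and lifting nearly preserve the first $k$ eigenvectors, and their linear combinations, in the Laplacian semi-norm. This paper derives his eigenvalue theorem from one expanded square, the Cauchy–Schwarz inequality and the min–max principle. The proof needs no auxiliary lemma, orthogonal projection or matrix inverse. It also gives a smaller constant under a weaker hypothesis.

The paper then turns to the companion results on eigenspaces and cuts. Both need amendments, and the amended versions are proved.

## 1 Introduction

Multi-level graph algorithms solve a problem on a small graph and carry the answer back to a large one. To justify this, one needs to know what the two graphs have in common.

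Building on a single-level analysis (Loukas and Vandergheynst, 2018), Loukas (2019) answered the question with *restricted spectral approximation*. Suppose that reducing and then lifting any vector in the span of the first $k$ eigenvectors causes relative error at most $\epsilon$ in the Laplacian semi-norm. His main theorem (Theorem 3.3; all numbers refer to the 2018 arXiv text) compares the original eigenvalue $\lambda_k$ with the reduced one $\tilde\lambda_k$:

$$
\gamma_1\lambda_k\;\le\;\tilde\lambda_k\;\le\;\gamma_2\,\frac{(1+\epsilon)^2}{1-\epsilon^2\lambda_k/\lambda_2}\,\lambda_k
\qquad\text{whenever }\epsilon^2<\lambda_2/\lambda_k. \tag{1}
$$

Here $\gamma_1$ and $\gamma_2$ account for the scaling of the reduction. His proof shows that reducing and lifting is a projection, compares that projection with a Gram matrix, and establishes interlacing. It then bounds the numerator and the denominator of a Rayleigh quotient separately. The ratio $\lambda_k/\lambda_2$ enters through the denominator.

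The closest result outside graph reduction is Knyazev's sharp estimate for the Rayleigh–Ritz method (Knyazev, 1985, 1986). For a positive definite matrix, it says that the $k$-th Ritz value is at most $\lambda_k/(1-\epsilon^2)$, where $\epsilon$ is the sine of the largest energy angle from the principal eigenspace to the trial space. Knyazev and Argentati (2010, Sections 2.6–2.7) derive it from an angle bound for subspaces of equal dimension. They project orthogonally onto the trial space, and then pass to the inverse matrix in the energy inner product. The textbook finite-element argument (Strang and Fix, 1973) also rests on the energy-orthogonal projection. To use either for a graph, one must further deal with the nullspace and the scaling.

**A shorter route.** I keep the classical plan, which Loukas also follows, of applying the min–max principle to the image of the eigenspace. The simplification is that the hypothesis, once squared and expanded, already bounds the whole Rayleigh quotient. The lifted vector can be used as it is, and the error need not be orthogonal to anything.

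**Implications.**

- Inequality (1) follows in a few lines, with the factor $1/(1-\epsilon^2)$ and for every $\epsilon<1$. This factor is Knyazev's. My contribution is the direct argument and its use for graph reduction.
- Singular matrices and multi-level reductions need no separate treatment. The original proof takes the lifting matrix to be the Moore–Penrose inverse of the reduction matrix, and in that case my $\gamma_1,\gamma_2$ are exactly those of Loukas. With several levels the lifting can be a different matrix. Then $\gamma_2$ must be computed from the lifting, as it is here, or (1) is false (Section 3.4).
- The same theorem leads to eigenspace and cut guarantees. These are treated afterwards and play no part in the proof of (1).

## 2 Reduction and coarsening

This section fixes the setting, first for general matrices and then for graphs.

### 2.1 Graph reduction

Let $L\in\mathbb R^{N\times N}$ be symmetric positive semidefinite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_1,\dots,u_N$. Write $U_k=[u_1,\dots,u_k]$, $\mathbf U_k=\operatorname{span}(U_k)$ and $\|x\|_L^2=x^\top Lx$. Norms without a subscript are Euclidean or spectral.

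A *reduction* consists of a matrix $P\in\mathbb R^{n\times N}$ and a lifting matrix $Q\in\mathbb R^{N\times n}$ such that

$$
PQ=I_n\qquad\text{and}\qquad\ker L\cap\ker P=\{0\}. \tag{2}
$$

The reduced matrix, the reduced vector and the lifted vector are

$$
L_c=Q^\top LQ,\qquad x_c=Px,\qquad\tilde x=Qx_c .
$$

The eigenvalues of $L_c$ are $\tilde\lambda_1\le\dots\le\tilde\lambda_n$. Put $\gamma_1=\|P\|^{-2}$ and $\gamma_2=\|Q\|^2$. Since $y=PQy$,

$$
\gamma_1\|y\|^2\le\|Qy\|^2\le\gamma_2\|y\|^2\qquad\text{for all }y\in\mathbb R^n. \tag{3}
$$

This setting contains that of Loukas. He takes $P=P_c\cdots P_1$ and $Q=P_1^+\cdots P_c^+$, where each $P_\ell$ has full row rank, so that $PQ=I_n$. His theorem requires $\lambda_2>0$ and his proof uses $QPu_1=u_1$. Together these give the second condition in (2).

He defines $\gamma_1$ and $\gamma_2$ as the smallest and largest eigenvalues of $(PP^\top)^{-1}$. The two definitions of $\gamma_1$ always agree. Those of $\gamma_2$ agree under the identity $Q=P^\top(PP^\top)^{-1}$ used in his proof, since then $Q^\top Q=(PP^\top)^{-1}$.

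### 2.2 Laplacian consistent coarsening

The main example is the Laplacian $L=D-W$ of a connected graph $G$ with weight matrix $W$ and degree matrix $D$. After any number of levels, a *Laplacian consistent coarsening* partitions the vertices into $n$ connected *contraction sets*, and the columns of $Q$ are their indicator vectors. The matrix $P$ averages, level by level, over the vertices being merged. Condition (2) holds because $P\mathbf 1=PQ\mathbf 1=\mathbf 1$.

Here $\gamma_2$ is the size of the largest contraction set. It obeys the estimate in Loukas's Property 2.7: it is at most the maximum, over vertices, of the product of the sizes of the groups in which that vertex is successively merged. Indeed, the non-zero entries of each row of $P$ are the reciprocals of these products, and they sum to one.

## 3 Restricted approximation and its consequences

### 3.1 Restricted spectral approximation

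**Definition** (Loukas, 2019). *Let $\mathbf R$ be a subspace of $\mathbb R^N$ and let $\epsilon\ge0$. Call $L_c$ and $L$ $(\mathbf R,\epsilon)$-similar if*

$$
\|x-\tilde x\|_L\le\epsilon\,\|x\|_L\qquad\text{for all }x\in\mathbf R .
$$

### 3.2 Consequences for the spectrum

The only theorem used in the next proof is that of Courant and Fischer: the $k$-th smallest eigenvalue of a symmetric matrix $A$ is at most $t$ if $y^\top Ay\le t\|y\|^2$ on some $k$-dimensional subspace.

**Theorem 1** (Eigenvalue approximation). *Let $k\le n$. If $L_c$ and $L$ are $(\mathbf U_k,\epsilon)$-similar with $\epsilon<1$, then*

$$
\gamma_1\lambda_k\;\le\;\tilde\lambda_k\;\le\;\frac{\gamma_2}{1-\epsilon^2}\,\lambda_k .
$$

*Proof.* Put $\delta=1-\epsilon^2$ and let $x\in\mathbf U_k$. Since $\lambda_i^2\le\lambda_k\lambda_i$ for $i\le k$, we have $\|Lx\|\le\sqrt{\lambda_k}\,\|x\|_L$. Therefore

$$
\delta\|x\|_L^2+\|\tilde x\|_L^2
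\;\le\;2\,\tilde x^\top Lx
\;\le\;2\sqrt{\lambda_k}\,\|x\|_L\|\tilde x\|
\;\le\;\delta\|x\|_L^2+\frac{\lambda_k}{\delta}\|\tilde x\|^2. \tag{4}
$$

The first step is the hypothesis $\|x-\tilde x\|_L^2\le\epsilon^2\|x\|_L^2$ written out, the second is Cauchy–Schwarz, and the third is $2ab\le\delta a^2+b^2/\delta$. Cancelling $\delta\|x\|_L^2$ and using (3),

$$
x_c^\top L_cx_c=\|\tilde x\|_L^2\le\frac{\gamma_2\lambda_k}{\delta}\,\|x_c\|^2 .
$$

If $x_c=0$, the first step of (4) gives $Lx=0$, so $x=0$ by (2). The vectors $x_c$ thus form a $k$-dimensional subspace, and the upper bound follows.

For the lower bound, let $y$ range over the span of the first $k$ eigenvectors of $L_c$. By (3), the vectors $Qy$ form a $k$-dimensional subspace on which $\|Qy\|_L^2\le\tilde\lambda_k\|y\|^2\le(\tilde\lambda_k/\gamma_1)\|Qy\|^2$. Hence $\lambda_k\le\tilde\lambda_k/\gamma_1$. ∎

Theorem 1 contains (1). For $k\ge2$, the condition $\epsilon^2<\lambda_2/\lambda_k$ implies $\epsilon<1$ and

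$$
\frac1{1-\epsilon^2}\le\frac{(1+\epsilon)^2}{1-\epsilon^2\lambda_k/\lambda_2}.
$$

For $k=1$, Loukas's assumption $QPu_1=u_1$ allows one to apply Theorem 1 with $\epsilon=0$. This completes the proof of his theorem.

*Remark.* The upper bound did not use $PQ=I_n$. It therefore also applies when $P$ is chosen separately from $Q$, as proposed by Joly et al. (2025), provided the nullspace condition holds.

To compare eigenspaces, one must first remove the scaling. Solve $L_cy_j=\theta_jQ^\top Qy_j$ with $\theta_1\le\dots\le\theta_n$ and with the vectors $Qy_j$ orthonormal, and let $Z_k=[Qy_1,\dots,Qy_k]$. When $Q=P^\top$, these are the lifted eigenvectors of $L_c$ that Loukas considers. The canonical angles satisfy $\|\sin\Theta(U_k,Z_k)\|_F^2=k-\|Z_k^\top U_k\|_F^2$.

**Corollary 2** (Eigenspace approximation). *Let $k\le n$ and $\lambda_k<\lambda_{k+1}$. If $L_c$ and $L$ are $(\mathbf U_i,\epsilon_i)$-similar with $\epsilon_i<1$ for each $i\le k$, then*

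$$
\|\sin\Theta(U_k,Z_k)\|_F^2\le\frac1{\lambda_{k+1}-\lambda_k}\sum_{i\le k}\frac{\epsilon_i^2}{1-\epsilon_i^2}\,\lambda_i .
$$

This takes the place of Loukas's Theorem 3.4, whose right-hand side can be negative (Section 3.4). The proof is in Appendix A.1.

### 3.3 Consequences for graph partitioning

Consider a Laplacian consistent coarsening with $n\ge2$. Let $G_c$ have weight matrix $Q^\top WQ$, *diagonal included*, so that contracted edges survive as loops. Its degree matrix is $D_c=Q^\top DQ$ and its Laplacian is $L_c$.

For a vertex set $S$, let $\partial S$ be the weight of the edges leaving $S$, and let $w(S)$ be the sum of its degrees. The $k$-conductance is

$$
\phi_k(G)=\min_{S_1,\dots,S_k}\ \max_i\ \frac{\partial S_i}{w(S_i)},
$$

where the sets are non-empty and disjoint. For $k\ge2$, the denominator $\min\{w(S_i),w(\bar S_i)\}$ gives the same value, because a set with more than half of the volume can be replaced by the complement of the union of the others.

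Let $0=\mu_1<\mu_2\le\dots\le\mu_N\le2$ be the eigenvalues of $Lx=\mu Dx$, and let $\mathbf R_m$ be the span of the first $m$ eigenvectors. Take $\xi_k(G)=\log k$ in general, $\xi_k(G)=1$ for planar $G$, and $\xi_k(G)=h^4$ for $G$ with no $K_h$ minor.

**Theorem 3** (Cut approximation). *For $2\le k\le n$, one has $\phi_k(G)\le\phi_k(G_c)$. Moreover:*

*(a) If $L_c$ and $L$ are $(\mathbf R_2,\epsilon)$-similar with $\epsilon<1$, then*

$$
\phi_2(G_c)\le2\sqrt{\frac{\phi_2(G)}{1-\epsilon^2}}.
$$

*(b) If $2\le k\le n/2$ and $L_c$ and $L$ are $(\mathbf R_{2k},\epsilon)$-similar with $\epsilon^2<\mu_2/\mu_{2k}$, then*

$$
\phi_k(G_c)=O\left(\sqrt{\frac{\xi_k(G)\,\phi_k(G)}{1-\epsilon^2}}\right).
$$

Since $\gamma_2\ge1$, this implies the bounds of Loukas's Theorem 3.5 once loops are kept. His argument replaces $\mu_{2k}$ by $O(\phi_k(G))$, whereas the Cheeger inequality supplies only $\mu_{2k}\le2\phi_{2k}(G)$. Appendix A.2 closes this gap with a rounding step. It is a repair, and I do not claim that it shortens his argument for cuts.

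### 3.4 Some limits of the guarantees

The examples below show why the conventions above are needed.

*Nullspace.* The path on three vertices has eigenvalues $0,1,3$. With $P=Q^\top=[u_2,u_3]^\top$, one has $\gamma_2=1$ and $\epsilon=0$ on $\mathbf U_2$, yet $\tilde\lambda_2=3>\lambda_2$. So the second condition in (2) cannot be dropped, either from (1) or from Theorem 1.

For the remaining points, let $G$ be the Cartesian product of a 4-cycle with unit weights and a triangle with weights $t\ge2$. This graph is regular, and its eigenvalues are the sums of one of $0,2,2,4$ and one of $0,3t,3t$. The first four eigenvectors are constant on each of the four triangles. Contracting the triangles therefore gives $\epsilon=0$ on $\mathbf U_4=\mathbf R_4$. The matrix $L_c$ is three times the Laplacian of the 4-cycle, so $\lambda_2=2$ and $\tilde\lambda_2=6$.

*Several levels.* Contract each triangle in two levels, one edge at a time. Each row of $P$ has non-zero entries $\frac14,\frac14,\frac12$, so $(PP^\top)^{-1}=\frac83I$. Using $\frac83$ for $\gamma_2$ in (1) would give $6\le\frac{16}3$. With $\gamma_2=\|Q\|^2=3$, the upper bound is an equality.

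*Eigenspaces.* Contract in one level, so that $\gamma_1=3$. When all $\epsilon_i$ vanish, the right-hand side of Loukas's Theorem 3.4 is $(\gamma_1^{-1}-1)\sum_{i\le k}\lambda_i/(\lambda_{k+1}-\lambda_k)$. For $k=3$ this equals $-\frac43$, which cannot bound a squared norm.

*Loops.* Two adjacent triangles show that $\phi_2(G)\le1/(2+2t)$. If loops were deleted, $\phi_2(G_c)$ would equal $\frac12$ for every $t$, and the cut guarantee would fail as $t\to\infty$.

## 4 Conclusions

The eigenvalue guarantee of restricted spectral approximation comes down to the chain (4). Bounding the Rayleigh quotient in one piece removes both the supporting lemmas and the dependence on $\lambda_k/\lambda_2$. A ratio of this kind remains only in the hypothesis of Theorem 3(b), and I do not know whether it can be removed there.

## A Deferred proofs

### A.1 Proof of Corollary 2

Let $M=Q^\top Q$. The pair $M^{1/2}P$, $QM^{-1/2}$ is a reduction with the same lifted vectors, with $\gamma_2=1$, and with reduced eigenvalues $\theta_j$. Theorem 1 gives $\theta_i-\lambda_i\le\lambda_i\epsilon_i^2/(1-\epsilon_i^2)$ for $i\le k$.

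The rest is a standard trace argument. The numbers $a_i=\|Z_k^\top u_i\|^2$ lie in $[0,1]$ and sum to $k$. Thus $s=\|\sin\Theta(U_k,Z_k)\|_F^2$ equals both $\sum_{i\le k}(1-a_i)$ and $\sum_{i>k}a_i$. Since $\sum_{j\le k}\theta_j=\operatorname{tr}(Z_k^\top LZ_k)=\sum_i\lambda_ia_i$,

$$
\sum_{i\le k}(\theta_i-\lambda_i)=\sum_{i>k}\lambda_ia_i-\sum_{i\le k}\lambda_i(1-a_i)\ge(\lambda_{k+1}-\lambda_k)\,s .
$$

The two estimates together give the claim. ∎

### A.2 Proof of Theorem 3

Call a vertex set of $G$ *coarse* if it is a union of contraction sets. Coarse sets correspond to vertex sets of $G_c$, with the same cut and volume. Hence $\phi_k(G)\le\phi_k(G_c)$.

**Cheeger inequalities.** I use two published results about a weighted graph $H$ with normalized Laplacian eigenvalues $\mu_i(H)$:

$$
\frac{\mu_2(H)}2\le\phi_2(H)\le\sqrt{2\mu_2(H)},\qquad
\phi_k(H)=O\Big(\sqrt{\xi_k(H)\,\mu_{2k}(H)}\Big). \tag{5}
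$$

The first is Cheeger's inequality, which allows loops (Sinclair and Jerrum, 1989). The second is Theorem 1.2 of Lee et al. (2014).

The second also holds with loops. Form $H'$ by replacing each diagonal weight $a>0$ with a pendant edge of weight $a/2$. This preserves planarity and the absence of a $K_h$ minor for $h\ge3$. Copying the value at each vertex to its pendant preserves Rayleigh quotients, so $\mu_{2k}(H')\le\mu_{2k}(H)$. Deleting the new vertices from a set $S'$ of $H'$ leaves a set of $H$ with cut at most $\partial S'$ and volume at least $w(S')-\partial S'$. So $\phi_k(H)\le2\phi_k(H')$ when $\phi_k(H')\le\frac12$, and otherwise this inequality is trivial.

Apart from its loops, $G_c$ is a minor of $G$. One may therefore use $\xi_k(G)$ when applying (5) to $G_c$.

**Normalized eigenvalues.** Apply Theorem 1 to $D^{-1/2}LD^{-1/2}$ with

$$
P'=D_c^{1/2}PD^{-1/2},\qquad Q'=D^{1/2}QD_c^{-1/2}.
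$$

This pair satisfies (2) and $Q'^\top Q'=I$, and the reduced matrix is $D_c^{-1/2}L_cD_c^{-1/2}$. For $y=D^{1/2}x$ one has $y-Q'P'y=D^{1/2}(x-\tilde x)$. Thus $(\mathbf R_m,\epsilon)$-similarity with $\epsilon<1$ gives

$$
\mu_m(G_c)\le\frac{\mu_m}{1-\epsilon^2}. \tag{6}
$$

Part (a) follows from (5) and (6). For part (b), write $\mu=\mu_{2k}$ and $\phi=\phi_k(G)$. If $\mu\le148\phi$, then (5) and (6) again suffice. Assume from now on that $\mu>148\phi$. I show that $\phi_k(G_c)\le\sqrt{148\phi}$.

The argument combines three known devices: thresholding a function close to a step function (Kwok et al., 2013), penalizing a cut by its disagreement with a reference set (compare Andersen and Lang, 2008), and uncrossing (see Bansal et al., 2014).

**Rounding one set.** Fix a vertex set $S$, let $b=\partial S=\|\mathbf 1_S\|_L^2$, and define

$$
F_S(T)=\partial T+\sqrt\mu\;w(T\triangle S).
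$$

I claim that some coarse set $T$ satisfies

$$
F_S(T)\le74\,b/\sqrt\mu. \tag{7}
$$

Let $g$ be the $D$-orthogonal projection of $\mathbf 1_S$ onto $\mathbf R_{2k}$. Expanding in eigenvectors gives $\|g\|_L^2\le b$ and $\|\mathbf 1_S-g\|_D^2\le b/\mu$. Let $f=\tilde g+\alpha\mathbf 1$, with $\alpha$ chosen so that $g-f$ is $D$-orthogonal to $\mathbf 1$. Then $f$ is constant on contraction sets, and

$$
\|g-f\|_D^2\le\frac{\|g-\tilde g\|_L^2}{\mu_2}\le\frac{\epsilon^2b}{\mu_2}\le\frac b\mu .
$$

By the triangle inequality, $\|f\|_L\le2\sqrt b$ and $\|\mathbf 1_S-f\|_D\le2\sqrt{b/\mu}$. Hence the set $B=\{v:|f(v)-\mathbf 1_S(v)|\ge\frac13\}$ has $w(B)\le36b/\mu$.

Choose $\tau$ uniformly in $[\frac13,\frac23]$ and put $T=\{v:f(v)>\tau\}$. This set is coarse and $T\triangle S\subseteq B$. So every edge cut by $T$ is cut by $S$ or touches $B$. An edge $ij$ is cut with probability at most $3|f(i)-f(j)|$, and the edges touching $B$ have total weight at most $w(B)$. By Cauchy–Schwarz,

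$$
\mathbb E\,\partial T\le b+3\sqrt{w(B)}\,\|f\|_L\le b+36b/\sqrt\mu .
$$

Therefore $\mathbb E\,F_S(T)\le b+72b/\sqrt\mu$. This proves (7), because $\mu\le2$.

**Keeping the sets disjoint.** Let $S_1,\dots,S_k$ attain $\phi$. For each $i$, let $T_i$ minimize $F_{S_i}$ over all coarse sets, including the empty one, and take it of least cardinality among the minimizers. Suppose that $X=T_i\cap T_j$ is non-empty for some $i\ne j$, and remove $X$ from both sets. They remain coarse, and

$$
\partial(T_i\setminus X)+\partial(T_j\setminus X)\le\partial T_i+\partial T_j .
$$

To see this, put $q=\mathbf 1_{T_i}-\mathbf 1_{T_j}$. The left side is the sum of $W(u,v)|q(u)-q(v)|$ over the edges $uv$, and the triangle inequality bounds it by the right side.

Meanwhile, $w(T_i\triangle S_i)+w(T_j\triangle S_j)$ changes by

$$
2w(X\cap S_i)+2w(X\cap S_j)-2w(X)\le0,
$$

as $S_i$ and $S_j$ are disjoint. The sum of the two objectives has not increased, so both smaller sets are still minimizers. This contradicts the choice of $T_i$, so the sets $T_i$ are disjoint.

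Finally, (7) gives

$$
\partial T_i\le\frac{74\phi}{\sqrt\mu}\,w(S_i),\qquad
w(T_i\triangle S_i)\le\frac{74\phi}{\mu}\,w(S_i)<\frac{w(S_i)}2 .
$$

Thus $w(T_i)>w(S_i)/2>0$, and $\partial T_i/w(T_i)\le148\phi/\sqrt\mu\le\sqrt{148\phi}$ for every $i$. ∎
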